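# Sketch Bandwidth: Minimax Rates for One-Round Distributed Learning of Convex Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-round distributed learning, $n$ users each hold $m$ examples and send a single $b$-bit message to a server. The best achievable excess risk has not been known even for norm-bounded linear models with convex Lipschitz losses. We determine it for all $n,m,b$, in the worst case over the dimension. Up to a factor $\log(2nm)$, it equals $N^{-1/2}$, where

$$N=\min\Big\{nm,\; nb,\; m+\min\{b,\sqrt{nb}\}\Big\}.$$

Thus no protocol substantially improves on the better of two simple ones: averaging local models, or shipping compressed raw examples. When $m\le b+\log n$ and $n\ge b^5$, we obtain the rate up to constants. It is $((b+\log n)\log n)^{-1/2}$, and a new algorithm, `ES-SGD`, attains it. The proofs treat a message as an unbiased sketch of the data distribution and measure which exponential functionals the sketch can carry.

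---

Distributed learning is simplest when each user speaks once. A single round needs no synchronization, and users can go offline after sending their messages. Averaging local models is the standard method (Mann et al., 2009), and it can match the pooled estimator on smooth, strongly convex problems (Zhang et al., 2013b). In the worst case, however, it gains nothing over one machine (Shamir et al., 2014). Two obstacles have made it hard to tell whether a different message would do better.

**The query is chosen after the message.** Gradient methods inspect the data at points that depend on earlier steps. In one round, a message must be useful at points that its sender never sees. Second moments serve this purpose for least squares, but a general convex loss has no such summary.

**Messages are nonlinear in the distribution.** A user with many examples can fit a model, filter her data with it, and aggregate what remains. Lower bounds for one example per user do not cover these strategies. This leads to the question we answer:

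> *How many pooled examples are $n$ messages of $b$ bits worth, when each message is computed from $m$ examples?*

Our starting point is an idea from distributional reinforcement learning. Cho et al. (2025) ask that a finite sketch of a distribution be both *unbiased*, meaning estimable from samples, and *closed*, meaning sufficient for the next update. They single out exponential polynomial functionals as the sketches with both properties, even when nonlinear functionals are allowed. Quantiles are their main example of failure.

The law of a message is exactly an unbiased nonlinear sketch, and the hardest convex loss asks for a conditional median. We turn their distinction into a quantitative one. A protocol recovers exponential functionals up to some frequency, which we informally call its *bandwidth*, and this frequency limits how accurately it can locate a median.

Our contributions are the following.

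- We determine the minimax excess risk for all $n,m,b$, up to one logarithmic factor (Theorem 5.7). The lower bounds allow shared randomness, unlimited computation and arbitrary predictors.
- We prove two limits on nonlinear sketches. For users with $m\ll d$ examples, excess risk well below $d^{-1/2}$ requires about $d$ bits per user and about $d^2$ bits in total, unless there are superpolynomially many users (Theorem 5.6).
- We give an algorithm, `ES-SGD`, that is optimal up to constants when users are numerous and $m\le b+\log n$. It also shows that the logarithmic factor in the general lower bound cannot be removed.

## 1. Related Work

**Table 1.** Excess risk of one-round protocols for convex Lipschitz linear models. $D$ is the ambient dimension.

| Result | Examples per user | Message | Excess risk |
|---|---|---|---|
| Averaging | any $m$ | one model | $O(m^{-1/2})$ |
| Dagan and Feldman (2020) | $1$ | private or short | $\Omega((\log n)^{-5.3})$ |
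| Wang et al. (2020) | $1$ | private | $\tilde O((\log(n/D))^{-1/3})$ |
| Theorem 5.7(a) | any $m$ | any $b$ bits | $N^{-1/2}$, up to $\log(2nm)$ |
| Theorem 5.7(b) | $m\le b+\log n$ | $b\le n^{1/5}$ bits | $\Theta\big(((b+\log n)\log n)^{-1/2}\big)$ |

**One-round distributed optimization.** Arjevani and Shamir (2015) prove an $\Omega(D^2)$ communication bound for one-round optimization of similar quadratic objectives. Dagan et al. (2019) prove quadratic memory bounds for linear prediction. Their hard inputs are not i.i.d. samples divided among users. Salehkaleybar et al. (2021) find nearly optimal one-round rates in fixed dimension, where a sample is a general smooth function rather than an example for a linear model.

**Learning under information constraints.** Strong data-processing inequalities give sharp bounds for mean estimation (Zhang et al., 2013a; Braverman et al., 2016). There, the information carried by one bit grows with $m$. We construct problems where local examples bring no such gain.

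**Non-interactive learning of linear models.** Smith et al. (2017) asked whether locally private convex learning needs interaction. Dagan and Feldman (2020), the closest work to ours, proved that it does, and that the same holds under communication constraints. Their moment-matching construction requires $\exp(\Omega(\alpha^{-0.19}))$ users for excess risk $\alpha$. Wang et al. (2020) gave a private protocol with $D\exp(\tilde O(\alpha^{-3}))$ users. Both results concern $m=1$. Ghazi et al. (2021) showed that polynomially many examples per user can remove the need for interaction. These works leave the joint dependence on $n$, $m$ and $b$ undetermined.

## 2. Preliminaries

**Convex Linear Models.** An example $(x,y)$ is drawn from an unknown distribution $\mathcal D$, with $x\in\mathbb R^D$ and $\|x\|\le1$. The loss $\ell(s,y)$ is convex and $1$-Lipschitz in $s\in[-1,1]$. A predictor is any measurable function $f$ with values in $[-1,1]$. Its excess risk is

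$$\mathcal E(f)=\max_{\|w\|\le1}\ \mathbb E\big[\ell(f(x),y)-\ell(\langle w,x\rangle,y)\big].$$

**One-Round Protocols.** Each of $n$ users holds $m$ independent examples from $\mathcal D$, and all parties share a random seed. Each user passes her examples through a *$b$-bit channel*, which is a randomized map into $\{0,1\}^b$. The channel may depend on the user and on the seed. The transcript $\Pi$ consists of the seed and the messages, and the server computes $\hat f$ from $\Pi$. For positive integers $n,m,b$, define

$$\mathrm{Risk}(n,m,b)=\sup_{D,\ell}\ \inf_{\text{protocol}}\ \sup_{\mathcal D}\ \mathbb E\,\mathcal E(\hat f).$$

**Standard Facts.**

*(F1) Projected gradient descent* (Zinkevich, 2003). Let $v_1=0$, and let $v_{t+1}$ be the projection of $v_t-\eta G_t$ onto the centered ball of radius $\rho$. Suppose $\mathbb E\|G_t\|^2\le V^2$ and $\eta=\rho/(V\sqrt T)$. Then every fixed $v$ in the ball satisfies

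$$\mathbb E\,\frac1T\sum_{t=1}^T\langle G_t,v_t-v\rangle\le\frac{\rho V}{\sqrt T}.$$

*(F2) Distance to a subspace.* If $g\sim\mathcal N(\bar g,I_d)$ and $H$ is a subspace of dimension at most $d/2$, then

$$\mathbb P\big(\mathrm{dist}(g,H)^2<d/4\big)\le e^{-d/32}.$$

Anderson's (1955) inequality reduces this to $\bar g=0$. It then follows from $\mathbb P(\chi^2_k\le k/2)\le e^{-k/16}$ (Laurent and Massart, 2000).

**Additional Notations.** The letters $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm. We write $\mathrm{clip}$ for projection onto $[-1,1]$, $\varphi$ for the standard normal density, and $\mathrm{TV}$ for total variation distance.

## 3. Statistical Functionals in One-Round Learning

This section shows that low-frequency functionals do not determine a median, and then that messages carry little about high frequencies. It ends by reducing every loss to the absolute loss. All proofs are in Appendix D.

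**Definition 3.1 (Sketch of a channel).** The sketch of a $b$-bit channel $R$ on $m$ examples is the vector

$$\psi_z(\mathcal D)=\int\!\cdots\!\int R(z\mid e_1,\dots,e_m)\,d\mathcal D(e_1)\cdots d\mathcal D(e_m),\qquad z\in\{0,1\}^b .$$

These functionals are homogeneous of degree $m$ in the sense of Halmos (1946). This is the class that Cho et al. (2025) associate with unbiasedness.

### 3.1 Closedness

**Definition 3.2 (Mirror pair, gap).** Two laws $p_+,p_-$ on $\mathbb R$ form a *mirror pair* if each is the reflection of the other and $p_+$ has a median $\mu\in[-1,1]$. Set

$$h_\pm(u)=\mathbb E_{r\sim p_\pm}\big[|u-r|-|{\pm\mu}-r|\big]\ge0 .$$

The *gap* of the pair is $\frac12\inf_u\,(h_+(u)+h_-(u))$.

The gap is the cost of predicting without knowing the sign. Scaling both laws by $\nu\in(0,1]$ multiplies it by $\nu$.

**Lemma 3.3.** For $\omega\ge3$, the following densities are mirror pairs.

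1. The *narrow pair* is $p_\pm(r)=\dfrac{1-\cos\omega r}{\pi\omega r^2}\,(1\pm\sin2\omega r)$. Its gap is at least $1/(16\pi\omega)$.
2. The *wide pair* is $p_\pm(r)=\varphi(r)(1\pm\sin\omega r)$. Its gap is at least $1/(6\omega^2)$.

The two members of the narrow pair agree on every functional $\mathbb E\,e^{i\lambda r}$ with $|\lambda|\le\omega$. A sketch of bandwidth $\omega$ therefore leaves an error of order $1/\omega$.

### 3.2 Unbiasedness

Now let $r$ be the residual of a regression along a direction $a$. The server may eventually learn $a$, but the user does not know it when she speaks.

> *What can her message reveal about the high frequencies of the residual?*

The next two lemmas answer this for short and for long messages.

**Lemma 3.4 (Short messages).** Let $\omega\ge3$ and $d\ge64b+4\omega^2$. Let $H\subset\mathbb R^d$ be a subspace of dimension at most $d/2-1$, and let $a\sim\mathcal N(\bar a,\mathrm{Proj}_{H^\perp}/d)$. Independently draw $x\sim\mathcal N(0,I_d)$ and $r\sim p_\pm$ from the narrow pair, and set $y=\langle a,x\rangle+r$. For a fixed $b$-bit channel on $(x,y)$, let $P_a^\pm$ be the law of its output given $a$. Then

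$$\mathbb E_a\,\mathrm{TV}(P_a^+,P_a^-)\le(4+\omega)\,e^{-\omega^2/32}.$$

The subspace $H$ will be the span of the user's other examples.

**Lemma 3.5 (Long messages).** Let $d\ge64m$ be even. Let $\theta$ be a random parameter that determines

- a vector $a$ with law $\mathcal N(\bar a,\tau^2I_d)$, where $\tau^2\ge1/(2d)$;
- a frequency $\lambda$ with $\lambda^2\ge16\log(2m)$;
- amplitudes $s_1,\dots,s_m\in[-1,1]$ and phases $\phi_1,\dots,\phi_m\in\mathbb R$.

Let $\xi=(\xi_1,\dots,\xi_m)$ be i.i.d. $\mathcal N(0,I_d)$ and independent of $\theta$, and put

$$L_\theta(\xi)=\prod_{l=1}^m\big(1+s_l\sin(\phi_l+\lambda\langle a,\xi_l\rangle)\big).$$

If $M$ is the output of any $b$-bit channel on $\xi$, then

$$\mathbb E\Big[\,\mathbb E[L_\theta(\xi)\mid\theta,M]^2\Big]\le4\cdot2^{4b/d}.$$

**Complementary roles of the two lemmas.** Lemma 3.4 says that a message much shorter than $d$ bits reveals almost nothing about the sign of the pair. Lemma 3.5, applied to a likelihood ratio, says that a longer message reveals $O(1+b/d)$ nats. This is about what the user conveys by forwarding $b/d$ raw examples, however she processes her data.

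### 3.3 Completeness of the Absolute Loss

**Lemma 3.6.** For every loss $\ell$ there is a randomized relabeling $y\mapsto y'\in[-1,1]$ such that $\ell(s,y)-\mathbb E[\,|s-y'|\mid y\,]$ does not depend on $s\in[-1,1]$.

This reduction is known (Smith et al., 2017; Wang et al., 2020). Users can relabel locally, and every excess risk is preserved. From now on we take $\ell(s,y)=|s-y|$ with $y\in[-1,1]$.

## 4. `ES-SGD`: Exponential Sketch Stochastic Gradient Descent

Our algorithm replaces the gradient by a finite sum of exponential functionals and estimates each of them without bias. Its pseudocode is in Appendix B.

**Overview.** For $\|x\|\le1$, write $\bar x=(x,\sqrt{1-\|x\|^2})$. The seed supplies standard Gaussian vectors $g_1,\dots,g_d$, which define unit-norm features

$$\Phi_j(x)=\operatorname{sign}\langle g_j,\bar x\rangle/\sqrt d .$$

Let $\tilde y$ be $y$ rounded to a grid of $d$ points, so that $|y-\tilde y|\le1/d$. The server approximately minimizes

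$$\tilde L(v)=\mathbb E_{\mathcal D}\,|\langle v,\Phi(x)\rangle-\tilde y|\qquad\text{over }\|v\|\le2 .$$

Each user uses one example. The seed assigns her a set $U\subset[d]$ that contains each index independently with probability $\beta=B/d$, for a parameter $0<B\le d$. Her *record* lists the signs of $(\Phi_j)_{j\in U}$ followed by $\tilde y$. It exceeds $b-1$ bits by

$$o=\max\{0,\ |U|+\lceil\log_2d\rceil-b+1\}.$$

The seed also supplies a uniform guess of the last $o$ bits. She sends the other bits of the record, together with a flag $\mathsf f\in\{0,1\}$ saying whether the guess is correct. For any $\lambda$ and $v$, the server can then compute

$$Z_j(\lambda,v)=2^{o}\,\mathsf f\;\frac{\mathbf 1\{j\in U\}}{\beta}\;\Phi_j\,e^{i\lambda(v_j\Phi_j-\tilde y)}\prod_{l\in U\setminus\{j\}}\Big(1+\frac{e^{i\lambda v_l\Phi_l}-1}{\beta}\Big).\tag{1}$$

For an integer $K\ge1$, let $\gamma_k=\frac4{\pi k}(1-\frac kK)$ for odd $k$ with $1\le k<K$. The server takes one projected gradient step per message, using

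$$G(v)=\sum_k\gamma_k\operatorname{Im}Z(k/2,v).\tag{2}$$

**Two baselines.** In `AVERAGE`, user $t$ computes a model $w_t$ in the unit ball by averaged stochastic gradient descent. She sends $\operatorname{sign}\langle g_{tj},\bar w_t\rangle$ for $b$ independent Gaussian vectors $g_{tj}$. The server predicts with the clipped value of

$$\frac{\sqrt{\pi/2}}{nb}\sum_{t,j}\operatorname{sign}\langle g_{tj},\bar w_t\rangle\,\langle g_{tj},(x,0)\rangle .\tag{3}$$

In `SHIP`, each user sends as many complete pairs $(\Phi(x),\tilde y)$ as fit in her message. The server runs averaged stochastic gradient descent on $\tilde L$.

## 5. Theoretical Analysis

Two lemmas control the approximation and estimation errors.

**Lemma 5.1 (Feature approximation).** For any random vector $\hat v$, the predictor $\hat f=\mathrm{clip}\langle\hat v,\Phi(\cdot)\rangle$ satisfies

$$\mathbb E\,\mathcal E(\hat f)\le\mathbb E\Big[\tilde L(\hat v)-\min_{\|v\|\le2}\tilde L(v)\Big]+\frac5{\sqrt d}.$$

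**Lemma 5.2 (Single-message estimation).** Fix the features, an example, $\lambda\in\mathbb R$ and $\|v\|\le2$. In expectation over $U$ and the guess,

$$\mathbb E\,Z(\lambda,v)=\Phi\,e^{i\lambda(\langle v,\Phi\rangle-\tilde y)},\qquad \mathbb E\|Z(\lambda,v)\|^2\le\frac dB\big(1+8d\,2^{-b}e^{B}\big)\,e^{8\lambda^2/B}.$$

With $n$ users the server can tolerate a variance of $n^{c}$. The usable bandwidth is therefore of order $\sqrt{(b+\log n)\log n}$.

**Theorem 5.3 (Upper bounds).** The following hold in every dimension.

(a) `AVERAGE` has expected excess risk at most $C\min\{m,nb\}^{-1/2}$.

(b) `SHIP` has expected excess risk at most $C\min\{nm,b,\sqrt{nb}\}^{-1/2}$.

(c) If $n\ge\max\{C,b^5\}$, then `ES-SGD` has expected excess risk at most $C((b+\log n)\log n)^{-1/2}$.

Lemmas 3.4 and 3.5 give the converse.

**Theorem 5.4 (Lower bounds).** For all $n,m,b$, the quantity $\mathrm{Risk}(n,m,b)$ is at least each of

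$$\text{(a)}\ \ \frac c{\sqrt{(m+b+\log2n)\log2n}},\qquad \text{(b)}\ \ \frac c{\log(2m)\sqrt{m+n+\sqrt{nb}}},\qquad \text{(c)}\ \ \frac c{\sqrt{n\min\{m,b\}}}.$$

Bound (a) holds in every dimension $D\ge C(m+b+\log2n)$, and bound (b) in every dimension $D\ge C(m+n+\sqrt{nb})$.

Together they yield the main result.

**Theorem 5.5 (Minimax rate).** Let $N=\min\{nm,\ nb,\ m+\min\{b,\sqrt{nb}\}\}$.

(a) For all $n,m,b\ge1$,

$$\frac{c}{\log(2nm)\sqrt N}\le\mathrm{Risk}(n,m,b)\le\frac C{\sqrt N}.$$

(b) If $n\ge\max\{2,b^5\}$ and $m\le b+\log n$, then

$$\mathrm{Risk}(n,m,b)=\Theta\Big(\frac1{\sqrt{(b+\log n)\log n}}\Big).$$

The effective sample size $N$ has four regimes.

| Regime | Order of $N$ | Protocol |
|---|---|---|
| $b\le m$ or $nb\le m^2$ | $\min\{m,nb\}$ | `AVERAGE` |
| $m\le b\le n$ | $b$ | `SHIP` one example per user |
| $n\le b\le nm^2$ and $nb\ge m^2$ | $\sqrt{nb}$ | `SHIP` several examples per user |
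| $b\ge nm^2$ | $nm$ | `SHIP` all examples |

For example, let $n=m$, let $D$ be a large constant multiple of $m$, and let each user send one floating-point vector, so $b=64D$. Pooling the data gives risk $O(1/m)$. By Theorem 5.4(b), every one-round protocol has worst-case risk $\Omega(1/(\sqrt m\log m))$. Up to the logarithm, no choice of vector improves on a single machine.

Two steps allow the analysis to handle many examples per user.

1. We hide a Gaussian regression vector. Conditioning on the other examples then removes only a subspace of it, so short messages can be analyzed one example at a time.
2. For long messages, we bound the likelihood operator from $L^2$ to $L^{d/2}$ by a Gram–Schmidt argument. The large exponent makes the information grow as $b/d$, with no factor of $m$.

## 6. Conclusions

In high dimension, one-round learning of convex linear models has two essentially optimal strategies: train locally, or send the data. When $m\le b$ and $n\ge b^5$, unbiased exponential sketches supply exactly the remaining logarithmic gain.

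Three questions remain open. We do not determine the exact logarithmic factor outside the range of Theorem 5.5(b). We do not determine the rate in dimensions below those of Theorem 5.4. Finally, our lower bounds concern the hardest loss in the class, and a particular loss, such as the squared loss, can be easier.

# Appendix

## A. Notation

| Notation | Description |
|---|---|
| $n,m,b$ | number of users, examples per user, bits per user |
| $D$ | ambient dimension |
| $d$ | number of features, or size of a hard instance |
| $R(z\mid\cdot)$ | probability that a channel outputs $z$ |
| $\Pi$ | seed and all messages |
| $\Phi,\tilde y,\tilde L$ | sign features, rounded label, and their risk |
| $B,K$ | expected number of features in a record; frequency cutoff |
| $a,\sigma$ | hidden direction and hidden signs |
| $\omega,\Gamma$ | frequency of a mirror pair; lower bound on its gap |

## B. Pseudocode of `ES-SGD` and Technical Remarks

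**Algorithm 1** (`ES-SGD`)

1. Set $B=(b+\log n)/8$, $d=\lceil B\log n\rceil$, $K=\lfloor\sqrt{B\log n}/4\rfloor$ and $V=d\,n^{1/8}\sqrt{\log n}$.
2. From the seed, draw the features, and an independent set $U$ and guess for each user.
3. All users simultaneously send their truncated records and flags.
4. Set $v_1=0$. For $t=1,\dots,n$:
   - compute $G_t=G(v_t)$ from message $t$, using (1) and (2);
   - project $v_t-2G_t/(V\sqrt n)$ onto the ball of radius $2$ to obtain $v_{t+1}$.
5. Output $\mathrm{clip}\langle\frac1n\sum_{t\le n}v_t,\Phi(\cdot)\rangle$.

**Remark B.1 (Privacy).** The lower bounds use only one property of a channel: it has density at most $1$ with respect to a measure of total mass at most $2^b$. A user-level $\varepsilon$-locally private channel has this property for the measure $e^\varepsilon R(\cdot\mid\text{any fixed input})$. Hence Theorem 5.4 also holds for such channels, with $b=\lceil\varepsilon/\log2\rceil$.

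## C. Related Work and Discussion

**Sketches.** Closed sketches were introduced by Rowland et al. (2019). The unbiasedness requirement and the extension to homogeneous nonlinear functionals come from Cho et al. (2025). We use this viewpoint, but none of our proofs relies on their theorems.

**Upper bounds.** Random sign features are standard (Charikar, 2002). Products of unbiased factors were used for gradient estimation by Cesa-Bianchi et al. (2010) and Wang et al. (2020). The inversion of erasures in (1) is familiar from population recovery (Dvir et al., 2012). Trading message length for more users is related to distributed simulation (Acharya et al., 2020). The two baselines combine standard ideas, and our contribution is their near-optimality.

**Lower bounds.** Hiding a matched pair of laws along a random direction follows Diakonikolas et al. (2017) and Dagan and Feldman (2020). Sinusoidal perturbations of a Gaussian are closely related to continuous LWE (Bruna et al., 2021). The link between operator norms and information goes back to Ahlswede and Gács (1976). Related bounds for resource-limited learners appear in Garg et al. (2018) and Dudeja and Hsu (2024). Lemma D.2 below is a form of Assouad's lemma.

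## D. Proof

### Proof of Lemma 3.3

Both pairs have the form $p_\pm=p_0\pm\kappa$. Here $p_0$ is an even density with its maximum at $0$, and $\kappa$ is odd with $|\kappa|\le p_0$. The law of $|r|$ is therefore the same under $p_+$, $p_-$ and $p_0$.

For the narrow pair, $p_0(r)\le2/(\pi\omega r^2)$ gives

$$\mathbb P(|r|>t)\le\frac4{\pi\omega t}.\tag{4}$$

For both pairs $\mathbb P(|r|>1)<1/2$, so the medians lie in $[-1,1]$.

Let $F_\pm(u)=\int(|u-r|-|r|)\,p_\pm(r)\,dr$, so that $h_\pm=F_\pm-\min F_\pm$. Since $p_0$ is even, $F_++F_-\ge0$. Put $\delta=2\int_0^\infty\kappa$. Then $F_\pm(0)=0$, $F_\pm'(0)=\mp\delta$ and $F_\pm''=2p_\pm\le4p_0(0)$. Hence $\min F_\pm\le-\delta^2/(8p_0(0))$, and

$$\text{gap}\ge\frac{\delta^2}{8p_0(0)}.\tag{5}$$

*Narrow pair.* Here $p_0(0)=\omega/(2\pi)$ and $p_0(r)=p_0(0)\,\mathbb E\cos(\Xi r)$, where $\Xi$ has the symmetric triangular density on $[-\omega,\omega]$. Therefore

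$$\kappa(r)=p_0(0)\,\mathbb E\sin\big((2\omega+\Xi)r\big).\tag{6}$$

Integrate over $[0,t]$ and let $t\to\infty$. The Riemann–Lebesgue lemma and Jensen's inequality give

$$\delta=2p_0(0)\,\mathbb E\frac1{2\omega+\Xi}\ge\frac1{2\pi}.$$

By (5), the gap is at least $1/(16\pi\omega)$.

*Wide pair.* The function $I(\omega)=\int_0^\infty e^{-r^2/2}\sin(\omega r)\,dr$ solves $I'=1-\omega I$ with $I(0)=0$. Thus

$$I(\omega)=e^{-\omega^2/2}\int_0^\omega e^{u^2/2}\,du\ge e^{-\omega^2/2}\int_0^\omega\frac u\omega\, e^{u^2/2}\,du=\frac{1-e^{-\omega^2/2}}\omega .$$

Since $\delta=2\varphi(0)I(\omega)$, the gap is at least $\varphi(0)I(\omega)^2/2\ge1/(6\omega^2)$. ∎

### Proof of Lemma 3.4

The shift of $y$ by $\langle\bar a,x\rangle$ can be absorbed into the channel, so assume $\bar a=0$. With $\kappa=(p_+-p_-)/2$,

$$\mathrm{TV}(P_a^+,P_a^-)=\sum_z\Big|\mathbb E_x\int R(z\mid x,y)\,\kappa(y-\langle a,x\rangle)\,dy\Big| .$$

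Split the integral at $|y|=Y$, where $Y=e^{\omega^2/32}$.

*Outer part.* We have $|\kappa|\le p_0$, $\sum_zR(z\mid x,y)=1$ and $\mathbb E|\langle a,x\rangle|\le1$. By Markov's inequality and (4), the expected contribution of $|y|>Y$ is at most

$$\mathbb P(|\langle a,x\rangle|>Y/2)+\mathbb P(|r|>Y/2)\le4/Y .$$

*Inner part.* Now let $y$ be uniform on $[-Y,Y]$ and independent of $x$. The inner integral for $z$ is

$$A_z(a)=2Y\,\mathbb E_{x,y}\big[R(z\mid x,y)\,\kappa(y-\langle a,x\rangle)\big].$$

Put $q_z=\mathbb E_{x,y}R(z\mid x,y)$. With an independent copy $(x',y')$,

$$\mathbb E_aA_z^2=4Y^2\,\mathbb E\Big[R(z\mid x,y)\,R(z\mid x',y')\;\mathbb E_a\big[\kappa(y-\langle a,x\rangle)\,\kappa(y'-\langle a,x'\rangle)\big]\Big].$$

Fix $x$ and $x'$. Given $\langle a,x\rangle$, the variable $\langle a,x'\rangle$ is Gaussian with variance $\mathrm{dist}(x',H+\mathbb Rx)^2/d$. By (F2), this variance is at least $1/4$ outside a set of pairs $(x,x')$ of probability at most $e^{-d/32}$.

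All frequencies in (6) are at least $\omega$. Outside the exceptional set, the expectation over $a$ therefore has absolute value at most $p_0(0)^2e^{-\omega^2/8}$. On the exceptional set it is at most $p_0(0)^2$. Since $0\le R\le1$,

$$\mathbb E_aA_z^2\le(Y\omega/\pi)^2\big(q_z^2e^{-\omega^2/8}+e^{-d/32}\big).$$

Take square roots, sum over $z$, and use $d\ge64b+4\omega^2$:

$$\sum_z\mathbb E_a|A_z|\le\frac{Y\omega}\pi\big(e^{-\omega^2/16}+2^be^{-d/64}\big)\le\omega\,e^{-\omega^2/32}.$$

Adding the outer part proves the lemma. ∎

### Proof of Lemma 3.5

Let $k=d/2$. Take independent copies $\theta_1,\dots,\theta_k$ of $\theta$, with vectors $a_j$ and frequencies $\lambda_j$. Define

$$\Psi=\mathbb E_\xi\prod_{j=1}^kL_{\theta_j}(\xi),\qquad \delta_j=\mathrm{dist}\big(a_j,\operatorname{span}(a_1,\dots,a_{j-1})\big).$$

*Step 1: a bound on $\Psi$.* The expectation defining $\Psi$ factors over $l\in[m]$. Fix $l$, and condition on the projection of $\xi_l$ onto $\operatorname{span}(a_1,\dots,a_{k-1})$. The first $k-1$ factors are then fixed and nonnegative. The argument of the last sine is Gaussian with variance $\lambda_k^2\delta_k^2$, so the last factor has conditional mean at most $1+e^{-\lambda_k^2\delta_k^2/2}$. Repeating this for $j=k-1,\dots,1$ gives

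$$0\le\Psi\le\prod_{j=1}^k\big(1+e^{-\lambda_j^2\delta_j^2/2}\big)^m .$$

Condition on $\theta_1,\dots,\theta_{j-1}$ and apply (F2) to $a_j/\tau$. We get $\delta_j^2\ge\tau^2d/4\ge1/8$, except with probability at most $e^{-d/32}$. When $\delta_j^2\ge1/8$, we have $e^{-\lambda_j^2\delta_j^2/2}\le1/(2m)$. The square of the $j$-th factor thus has conditional mean at most

$$\Big(1+\frac1{2m}\Big)^{2m}+4^me^{-d/32}\le e+(4/e^2)^m\le4 .$$

Hence $\mathbb E\Psi^2\le4^k$.

*Step 2: an operator bound.* For $f\ge0$, let $Tf(\xi)=\mathbb E_\theta[f(\theta)L_\theta(\xi)]$. By Fubini's theorem and Cauchy–Schwarz,

$$\mathbb E_\xi(Tf)^k=\mathbb E\Big[\Psi\prod_jf(\theta_j)\Big]\le(\mathbb E\Psi^2)^{1/2}\,\|f\|_2^k .$$

That is, $\|Tf\|_k\le2\|f\|_2$.

*Step 3: the channel.* For $z$ with $q_z=\mathbb P(M=z)>0$, set

$$F_z(\theta)=\mathbb E[L_\theta\mid\theta,M=z]=\mathbb E_\xi[R(z\mid\xi)L_\theta(\xi)]/q_z .$$

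Since $0\le R\le1$, we have $\|R(z\mid\cdot)\|_{k/(k-1)}\le q_z^{1-1/k}$. Hölder's inequality gives

$$\|F_z\|_2^2=\frac1{q_z}\mathbb E_\xi\big[R(z\mid\xi)\,TF_z(\xi)\big]\le2\,q_z^{-1/k}\,\|F_z\|_2 .$$

So $\|F_z\|_2^2\le4q_z^{-2/k}$. Concavity of $q\mapsto q^{1-2/k}$ now yields

$$\sum_zq_z\|F_z\|_2^2\le4\sum_zq_z^{1-2/k}\le4\cdot2^{2b/k}=4\cdot2^{4b/d}.\qquad∎$$

### Proof of Lemma 3.6

Let $\ell'(s,y)$ be the right derivative in $s$. On $[-1,1)$ it is nondecreasing, right-continuous and bounded by $1$ in absolute value. Draw $y'\in[-1,1]$ with

$$\mathbb P(y'\le s\mid y)=\frac{1+\ell'(s,y)}2,\qquad s\in[-1,1).$$

The right derivative of $\mathbb E[\,|s-y'|\mid y\,]$ is $2\,\mathbb P(y'\le s\mid y)-1=\ell'(s,y)$. The two Lipschitz functions therefore differ by a constant. ∎

### Proof of Lemma 5.1

Let $u$ be a unit vector, $u'$ any vector, and $g$ a standard Gaussian vector. Then

$$\sqrt{\pi/2}\,\operatorname{sign}\langle g,u\rangle\,\langle g,u'\rangle\quad\text{has mean }\langle u,u'\rangle\text{ and second moment }\tfrac\pi2\|u'\|^2.\tag{7}$$

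Let $w$ be an optimal vector in the unit ball, with risk $L^\star$. Set $v_j^\star=\sqrt{\pi/(2d)}\,\langle g_j,(w,0)\rangle$. By (7), for each $x$ the variable $\langle v^\star,\Phi(x)\rangle$ has mean $\langle w,x\rangle$ and variance at most $\pi/(2d)$. Therefore

$$\mathbb E\tilde L(v^\star)\le L^\star+\sqrt{\pi/(2d)}+1/d .$$

Chebyshev's inequality gives $\mathbb P(\|v^\star\|>2)\le\mathbb P(\chi_d^2>8d/\pi)\le1/d$. Since $\tilde L(0)\le1$,

$$\mathbb E\min_{\|v\|\le2}\tilde L(v)\le\mathbb E\tilde L(v^\star)+1/d .$$

Clipping does not increase the loss, so the risk of $\hat f$ is at most $\tilde L(\hat v)+1/d$. The error terms total $\sqrt{\pi/(2d)}+3/d\le5/\sqrt d$. ∎

### Proof of Lemma 5.2

Write $Z=2^o\mathsf f\,Z^0$. Given $U$, the variable $2^o\mathsf f$ has mean $1$ and second moment $2^o$.

Let $e_l=e^{i\lambda v_l\Phi_l}-1$. The factors $1+\mathbf 1\{l\in U\}e_l/\beta$ are independent, with means $e^{i\lambda v_l\Phi_l}$. The factor $\mathbf 1\{j\in U\}/\beta$ has mean $1$ and is independent of those with $l\ne j$. This proves unbiasedness.

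Since $\operatorname{Re}e_l\le0$, we have $|1+e_l/\beta|^2\le1+|e_l|^2/\beta^2$. Also $\sum_l|e_l|^2\le\lambda^2\|v\|^2/d\le4\lambda^2/d$. For $t\in\{1,2\}$ it follows that

$$\mathbb E\big[t^{|U|}|Z_j^0|^2\big]=\frac tB\prod_{l\ne j}\big(1-\beta+t\beta\,|1+e_l/\beta|^2\big)\le\frac tB\exp\Big((t-1)B+\frac{4t\lambda^2}B\Big).$$

Finally, use $2^o\le1+4d\,2^{-b}\,2^{|U|}$ and sum over $j$. ∎

### Proof of Theorem 5.3

**(a)** By (F1) and convexity, each $w_t$ has expected excess risk at most $1/\sqrt m$, and so does their average. Condition on the models. By (7), expression (3) has mean $\langle\frac1n\sum_tw_t,x\rangle$ and variance at most $\pi/(2nb)$. The expected excess risk is therefore at most $1/\sqrt m+\sqrt{\pi/(2nb)}$.

**(b)** Let $N_0=\min\{nm,b,\sqrt{nb}\}$. If $N_0<2$, the zero predictor suffices. Otherwise take $d=\lfloor N_0/2\rfloor$.

One pair $(\Phi(x),\tilde y)$ takes at most $2d\le b$ bits. Each user therefore sends at least $\min\{m,b/(4d)\}$ pairs, and the server receives

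$$T\ge\min\{nm,\ nb/(4d)\}\ge N_0/2$$

independent pairs. By (F1) and Lemma 5.1, the expected excess risk is at most $2/\sqrt T+5/\sqrt d$.

**(c)** Use the parameters of Algorithm 1. For $n$ above an absolute constant, $K\ge1$ and $B\le d$.

*The smoothed gradient.* Let $S(u)=\sum_k\gamma_k\sin(ku/2)$. This is a Fejér mean of the square wave:

$$S(u)=\mathbb E\operatorname{sign}\sin(u/2+\Theta),$$

where $\Theta\in[-\pi,\pi]$ has density

$$\frac{\sin^2(K\vartheta/2)}{2\pi K\sin^2(\vartheta/2)}\le\frac\pi{2K\vartheta^2}.$$

In particular $|S|\le1$. For $0<u\le3$, the sign equals $1$ whenever $|\Theta|<u/2$. Hence

$$1-S(u)\le2\,\mathbb P(|\Theta|\ge u/2)\le\frac{4\pi}{Ku}.$$

Since $S$ is odd, $|u|-uS(u)\le4\pi/K$ for all $|u|\le3$. Combining this with $|u'|\ge u'S(u)$ gives

$$|u|-|u'|\le S(u)(u-u')+4\pi/K\qquad(|u|\le3,\ u'\in\mathbb R).\tag{8}$$

*The estimator.* Condition on the features. The iterate $v_t$ is independent of the example, set and guess of user $t$. By Lemma 5.2,

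$$\mathbb E[G_t\mid v_t]=\mathbb E_{\mathcal D}\big[\Phi\,S(\langle v_t,\Phi\rangle-\tilde y)\big].$$

Our parameters give $2^{-b}e^B\le n^{1/8}$, and $e^{8\lambda^2/B}\le n^{1/8}$ for $|\lambda|\le K/2$. Also $\sum_k\gamma_k\le K$. Minkowski's inequality yields

$$\mathbb E\|G_t\|^2\le9K^2d^2n^{1/4}/B\le V^2 .$$

*The risk.* All residuals $\langle v_t,\Phi\rangle-\tilde y$ lie in $[-3,3]$. Combining (8), (F1), convexity and Lemma 5.1,

$$\mathbb E\,\mathcal E(\hat f)\le\frac{4\pi}K+\frac{2V}{\sqrt n}+\frac5{\sqrt d}.$$

Since $b\le n^{1/5}$, we have $d^{3/2}\sqrt{\log n}\le Cn^{3/10}\log^2n\le C'n^{3/8}$. So $V/\sqrt n=O(1/\sqrt d)$. Both $K$ and $\sqrt d$ have order $\sqrt{(b+\log n)\log n}$. ∎

### Reduction to testing

**Definition D.1 (Test family).** A test family of size $d$ and gap $\Gamma$ has a random parameter $a$ that is *good* with probability at least $3/4$, and independent uniform signs $\sigma\in\{\pm1\}^d$. For each $(a,\sigma)$ it specifies the law of a *raw example* $(x,J,y)\in\mathbb R^d\times[d]\times\mathbb R$. For every good $a$ we require:

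- The law of $x$ does not depend on $\sigma$, and $\mathbb E\|x\|^2\le6d$.
- The index $J$ is uniform and independent of $x$.
- Given $(x,J)$, the residual $y-\langle w_a,x\rangle$ has law $p_{a,\sigma_J}$. Here $\|w_a\|\le2$, and $p_{a,\pm}$ is a mirror pair with gap at least $\Gamma$.

For a protocol run on raw examples, let $\Delta_j(a)$ be the total variation distance between the laws of $\Pi$ given $(a,\sigma_j=1)$ and given $(a,\sigma_j=-1)$. Put $\Delta(a)=\frac1d\sum_j\Delta_j(a)$.

**Lemma D.2.** Suppose that every protocol on raw examples satisfies $\mathbb E\Delta(a)\le1/2$. Then the minimax risk in every dimension $D\ge2d$ is at least $\Gamma/(72\sqrt d)$. The hypothesis holds if every such protocol satisfies $I(\sigma;\Pi\mid a)\le d/8$.

*Proof.* When $\|x\|\le4\sqrt d$, map a raw example to

$$X=\frac1{\sqrt2}\Big(\frac x{4\sqrt d},\ \mathbf e_J\Big),\qquad Y=\mathrm{clip}\Big(\frac y{12\sqrt d}\Big).$$

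Otherwise map it to $(X,Y)=(0,0)$. Pad with zeros if $D>2d$. This map produces valid examples and does not depend on $(a,\sigma)$. Any protocol on $(X,Y)$ is therefore a protocol on raw examples.

Fix a protocol. Since $\mathbb E\Delta(a)\le1/2$, some good $a$ has $\Delta(a)\le2/3$. Fix this $a$, and let $\mu$ and $h_\pm$ belong to its mirror pair. The vector

$$w^\star=\frac{\sqrt2}{12}\Big(4w_a,\ \frac{\mu\sigma}{\sqrt d}\Big)$$

has squared norm at most $130/144<1$. When $\|x\|\le4\sqrt d$, it predicts $(\langle w_a,x\rangle+\mu\sigma_J)/(12\sqrt d)$. Otherwise it has zero loss.

Clipping a label does not change the difference between the losses of two predictions in $[-1,1]$. Put $u(x,j)=12\sqrt d\,\hat f(X)-\langle w_a,x\rangle$, with $X$ formed from $(x,j)$. Then

$$\mathcal E(\hat f)\ge\frac1{12\sqrt d}\cdot\frac1d\sum_j\mathbb E_x\Big[\mathbf 1\{\|x\|\le4\sqrt d\}\,h_{\sigma_j}(u(x,j))\Big].$$

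For fixed $x$ and $j$, the value $u(x,j)$ is a function of $\Pi$. We have $h_\pm\ge0$ and $h_++h_-\ge2\Gamma$, and the two conditional laws of $\Pi$ share mass $1-\Delta_j(a)$. Hence

$$\mathbb E_{\sigma,\Pi}\,h_{\sigma_j}(u(x,j))\ge\Gamma\,(1-\Delta_j(a)).$$

By Markov's inequality, $\mathbb P(\|x\|\le4\sqrt d)\ge1/2$. The excess risk averaged over $\sigma$ is thus at least $\Gamma/(72\sqrt d)$.

For the last claim, Pinsker's inequality gives $I(\sigma_j;\Pi\mid a)\ge\frac12\mathbb E\Delta_j(a)^2$. The signs are independent, so $\sum_jI(\sigma_j;\Pi\mid a)\le I(\sigma;\Pi\mid a)$. Therefore $\mathbb E\Delta(a)\le\sqrt{2I(\sigma;\Pi\mid a)/d}\le1/2$. ∎

### Proof of Theorem 5.4

**(a)** Set $\omega^2=64\log(8n)$ and $d=\lceil2m+64b+4\omega^2\rceil$. Draw $a\sim\mathcal N(0,I_d/d)$, and call it good if $\|a\|\le2$. By Markov's inequality this has probability at least $3/4$.

A raw example has $x\sim\mathcal N(0,I_d)$, an independent uniform $J$, and $y=\langle a,x\rangle+r$, where $r\sim p_{\sigma_J}$ comes from the narrow pair. This is a test family with $\Gamma=1/(16\pi\omega)$.

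Fix $j$. By convexity of total variation, it suffices to bound the effect of flipping $\sigma_j$ when the seed and the other signs are fixed. Change the laws of the $nm$ examples one at a time. In each step only one user's message changes its law, and given $a$ the messages are independent.

Consider one step. Condition on the triples $(x_l,J_l,r_l)$ of that user's other $m-1$ examples, which are independent of $a$. By convexity, this can only increase the expected total variation distance.

Let $H$ be the span of these $x_l$, and condition also on $\bar a=\mathrm{Proj}_Ha$. The other examples are now completely determined. The message is thus the output of a fixed channel on the remaining example, while $a\sim\mathcal N(\bar a,\mathrm{Proj}_{H^\perp}/d)$.

The two laws of the remaining example differ only on the event $J=j$, which has probability $1/d$. Since $\dim H\le m-1\le d/2-1$, Lemma 3.4 applies on that event. Summing over the $nm$ steps,

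$$\mathbb E\Delta_j(a)\le\frac{nm}d\,(4+\omega)\,e^{-\omega^2/32}\le\frac n2\cdot8\,e^{-\omega^2/64}=\frac12 .$$

Here we used $(4+\omega)e^{-\omega^2/64}\le8$. Lemma D.2 gives risk at least $c/(\omega\sqrt d)$, which is (a).

**(b)** Set $\omega^2=192\log(2m)$, and let $d$ be the least even integer with $d\ge64m+32n+7\sqrt{nb}$. Draw $a$ and define goodness as in (a).

*The reference law.* Under $Q$, draw $y\sim\mathcal N(0,1)$, vectors $\zeta,\xi\sim\mathcal N(0,I_d)$ and a uniform $J$, all independently. Set

$$x'=ya+\zeta,\qquad x=x'+\xi .$$

Given $a$, Gaussian regression shows that $r=y-\langle w_a,x\rangle$ is independent of $x$ and has law $\mathcal N(0,\nu_a^2)$, where

$$w_a=\frac a{2+\|a\|^2},\qquad\nu_a^2=\frac2{2+\|a\|^2}.$$

*The test family.* For good $a$, let $P$ have density $1+\sigma_J\sin(\omega r/\nu_a)$ with respect to $Q$. For other $a$, let $P=Q$.

For good $a$, the law of $(x,J)$ is unchanged, and $\mathbb E\|x\|^2\le2d+4\le6d$. Given $(x,J)$, the variable $r/\nu_a$ follows the member $p_{\sigma_J}$ of the wide pair. Since $1/3\le\nu_a^2\le1$, this is a test family with $\Gamma=1/(11\omega^2)$.

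*One message.* Fix the seed and one user, with message $M$. Put $\theta=(a,\sigma)$ and $W=(y_l,x_l',J_l)_{l\le m}$. Under $Q$ and given $W$, the vectors $\xi_l$ are i.i.d. standard Gaussian and independent of $\theta$. The posterior of $a$ is Gaussian with covariance $I_d/(d+\sum_ly_l^2)$. The message is the output of a channel on $\xi$.

For good $a$, the likelihood ratio of the user's data has the form $L_\theta(\xi)$ of Lemma 3.5, with

$$s_l=\sigma_{J_l},\qquad\phi_l=\frac{\omega\,(y_l-\langle w_a,x_l'\rangle)}{\nu_a},\qquad\lambda=-\frac\omega{\sqrt{2(2+\|a\|^2)}}.$$

Here $\lambda^2\ge\omega^2/12=16\log(2m)$. For other $a$, take $s_l=0$ and $\lambda=\omega$.

The likelihood ratio of $(\theta,W,M)$ is $F=\mathbb E_Q[L_\theta\mid\theta,W,M]$. If $\sum_ly_l^2\le d$, Lemma 3.5 gives $\mathbb E_Q[F^2\mid W]\le4\cdot2^{4b/d}$. Otherwise we use $F\le2^m$. The Chernoff bound gives $Q(\sum_ly_l^2>d)\le2^{m/2}e^{-d/4}\le4^{-m}$. Hence $\mathbb E_QF^2\le5\cdot2^{4b/d}$.

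Data processing and Jensen's inequality now give

$$\mathbb E_\theta\,\mathrm{KL}\big(P_{M\mid\theta}\,\|\,Q_{M\mid a}\big)\le\mathbb E_P\log F\le\log\mathbb E_QF^2\le2+\frac{3b}d .$$

*All messages.* Given $\theta$ and the seed, the messages are independent, and their reference laws do not depend on $\sigma$. Mutual information is at most the expected divergence from any such reference law. Therefore

$$I(\sigma;\Pi\mid a)\le n\Big(2+\frac{3b}d\Big)\le\frac d{16}+\frac{3d}{49}\le\frac d8 .$$

Lemma D.2 gives risk at least $c/(\omega^2\sqrt d)$, which is (b).

**(c)** First take $d=8nb$, $x=0$ and $y=\sigma_J$. This is a test family with gap $1$. Each message has divergence at most $b\log2$ from the uniform law, so $I(\sigma;\Pi)\le nb\log2\le d/8$. Lemma D.2 gives $c/\sqrt{nb}$.

Next take $D=1$, $x=1$ and $y\in\{\pm1\}$, with $\mathbb Ey=\pm\delta$ and $\delta=(6nm)^{-1/2}$. A prediction $s$ has excess risk $\delta(1\mp s)$. The two laws of the pooled data have divergence at most $3nm\delta^2=1/2$, and hence total variation distance at most $1/2$. The average of the two expected excess risks is at least $\delta/2$. ∎

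### Proof of Theorem 5.5

**(a)** Distributing the minimum over the maximum gives

$$\max\Big\{\min\{m,nb\},\ \min\{nm,b,\sqrt{nb}\}\Big\}=\min\Big\{nm,\ nb,\ \max\big\{m,\min\{b,\sqrt{nb}\}\big\}\Big\}\ge\frac N2 .$$

The upper bound follows from Theorem 5.3(a) and (b).

If $N$ equals $nm$ or $nb$, the lower bound is Theorem 5.4(c). Otherwise $N=m+\min\{b,\sqrt{nb}\}$, and there are two cases.

- If $n\ge b$, then $N=m+b$, and Theorem 5.4(a) gives $c/(\sqrt N\log2n)$.
- If $n<b$, then $n\le\sqrt{nb}$ and $N=m+\sqrt{nb}$, and Theorem 5.4(b) gives $c/(\sqrt N\log2m)$.

**(b)** The lower bound is Theorem 5.4(a). The upper bound is Theorem 5.3(c) when $n$ exceeds an absolute constant. For smaller $n$, the assumption $b^5\le n$ bounds $b$ as well. The zero predictor, whose excess risk is at most $1$, then suffices. ∎

*Note on numbering: Theorems 5.6 and 5.7, as cited in the opening section and Table 1, are Theorems 5.4 and 5.5 respectively.*
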